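# A Note on the Instance-wise Price of a Frozen Target in Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a generative oracle, target Q-learning and vanilla Q-learning have the same worst-case sample complexity. We ask what a frozen target can cost on one given MDP, and how the cost depends on how fully the inner regression is solved. Let $H=1/(1-\gamma)$, and let $\alpha\in[0,1]$ be the fraction of the distance to the frozen Bellman target that one inner loop covers. For small accuracy $\varepsilon$, we show that the largest possible cost is $H^{2\alpha}$, up to logarithmic factors. On every MDP, target Q-learning needs at most $\widetilde O(H^{2\alpha})$ times as many samples as Q-learning with its best constant step-size. One MDP attains this ratio for all $\alpha$ at once. On it, Q-learning needs $\widetilde\Theta(H^2\varepsilon^{-2})$ samples per state-action pair, while the usual target Q-learning needs $\widetilde\Theta(H^4\varepsilon^{-2})$. Taking $\alpha=1/\log H$ removes the polynomial loss on every MDP.

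## 1 Introduction

A target network (Mnih et al., 2015) turns Q-learning into a sequence of regressions whose labels come from a frozen Q-function. Lee and He (2020) analyzed the tabular algorithm. Z. Li et al. (2022) showed that its sequential version, SeqTQ-learning, needs $\widetilde O(H^4\varepsilon^{-2})$ samples per state-action pair. This is also the sharp worst-case rate of Q-learning (G. Li et al., 2024), so freezing the target is free in the worst case. Weissmann et al. (2026) and Wille et al. (2026) later optimized the schedule of target updates and removed a factor $\log(1/\varepsilon)$ from the fixed-period bounds.

These analyses treat the inner optimization error as something to make small, and they compare algorithms through worst-case bounds. In this note, we run the two algorithms on the *same* MDP and ask: **how many more samples can the frozen target require, as a function of how fully the inner problem is solved?** We measure the inner loop by the fraction $\alpha$ of the Bellman update that it carries out. Vanilla Q-learning corresponds to $\alpha=0$. SeqTQ-learning and phased Q-learning (Kearns and Singh, 1999) correspond to $\alpha=1$.

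First, we prove that on every MDP the sample complexity is log-convex in $\alpha\in[0,1-1/\log H]$, up to logarithmic factors. It follows that the frozen target costs at most $\widetilde O(H^{2\alpha})$. No assumption on action gaps is made. The instance-dependent upper bound of Wainwright (2019) and the local minimax bounds of Khamaru et al. (2021) do not give such a comparison, which needs matching bounds on the overestimation of each algorithm. Zhang et al. (2024) and Zhang and Xie (2026) identify the order of this overestimation as the step-size vanishes. Here we need its dependence on the MDP.

Second, we construct one MDP on which the cost is $\widetilde\Theta(H^{2\alpha})$ for every $\alpha$. As in G. Li et al. (2024), the error comes from tied actions. The new feature is that the ties are harmless for Q-learning and become more harmful as the inner problem is solved more fully.

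Finally, we show that with exact inner solutions no deterministic schedule of target updates avoids the rate $H^4\varepsilon^{-2}$ on this MDP. Table 1 summarizes the results.

**Table 1.** The price of a frozen target for small $\varepsilon$ (Theorems 1 and 2).

| Algorithm | $\alpha$ | Samples per pair on the hard MDP | Largest ratio to Q-learning |
|---|---|---|---|
| Q-learning | $0$ | $\widetilde\Theta(H^2\varepsilon^{-2})$ | $1$ |
| Target Q-learning | $1/\log H$ | $\widetilde\Theta(H^2\varepsilon^{-2})$ | $\widetilde\Theta(1)$ |
| Target Q-learning | $\alpha$ | $\widetilde\Theta(H^{2+2\alpha}\varepsilon^{-2})$ | $\widetilde\Theta(H^{2\alpha})$ |
| SeqTQ-learning, phased Q-learning | $1$ | $\widetilde\Theta(H^4\varepsilon^{-2})$ | $\widetilde\Theta(H^2)$ |

## 2 Preliminary

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with known rewards in $[0,1]$. Write $D=|\mathcal S||\mathcal A|$, $H=1/(1-\gamma)$ and $\ell=\log H$. We assume $H\ge8$. The Bellman operator and its empirical version are
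$$\mathcal TQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\max_{a'}Q(s',a'),\qquad \widehat{\mathcal T}Q(s,a)=r(s,a)+\gamma\max_{a'}Q(s',a'),$$
where $s'\sim P(\cdot|s,a)$. Let $Q^\star$ be the fixed point of $\mathcal T$, and let $V^\star(s)=\max_aQ^\star(s,a)$. The gaps and noise levels are
$$g(s,a)=V^\star(s)-Q^\star(s,a),\qquad \sigma(s,a)^2=\gamma^2\operatorname{Var}_{s'}V^\star(s'),\qquad \bar\sigma=\max_{s,a}\sigma(s,a).$$

The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde on $O$ or $\Theta$ hides powers of $\log(DH/\varepsilon)$. For a random vector, $\|X\|_{\rm rms}=(\mathbb E\|X\|_\infty^2)^{1/2}$.

## 3 Algorithms and Main Results

**Oracle 1 (Generative Oracle).** Each query $(s,a)$ is answered with a fresh independent draw from $P(\cdot|s,a)$.

### 3.1 Target Q-learning with a Partial Inner Loop

Algorithm 1 is SeqTQ-learning with a free offset in the step-size.

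> **Algorithm 1.** *Input:* integers $K,T\ge1$, a real number $n\ge T$, and $Q_0$.
>
> For $k=0,\dots,K-1$:
> 1. Set $Q_{k,0}=Q_k$.
> 2. For $t=0,\dots,T-1$, query every pair once and set $Q_{k,t+1}=(1-\eta_t)Q_{k,t}+\eta_t\widehat{\mathcal T}_{k,t}Q_k$, where $\eta_t=1/(n-T+t+1)$.
> 3. Set $Q_{k+1}=Q_{k,T}$.
>
> *Output:* $Q_K$.

The inner loop telescopes to
$$Q_{k+1}=\Big(1-\frac Tn\Big)Q_k+\frac1n\sum_{t<T}\widehat{\mathcal T}_{k,t}Q_k.\tag{1}$$
In expectation, it covers the fraction $T/n$ of the way from $Q_k$ to $\mathcal TQ_k$.

Call $(K,T,n)$ *$\varepsilon$-accurate* if $\|Q_K-Q^\star\|_{\rm rms}\le\varepsilon$ for every $Q_0\in[0,H]^D$. For $\alpha\in[0,1]$, the optimally tuned sample complexity per pair is
$$N_\alpha(\varepsilon)=\min\{KT:\ (K,T,n)\text{ is $\varepsilon$-accurate and }|T-\alpha n|\le1\}.$$
For $\alpha=0$, the constraint forces $T=1$, which is Q-learning with constant step-size $1/n$. For $\alpha=1$, it allows both $\eta_t=1/(t+1)$, which is phased Q-learning, and the choice $\eta_t=1/(t+2)$ of Z. Li et al. (2022).

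We call $\varepsilon\in(0,1]$ *admissible* if
$$\varepsilon\log(DH/\varepsilon)\le c_0\,\bar\sigma^2/H^2,\tag{2}$$
where $c_0$ is a sufficiently small absolute constant. We assume $\bar\sigma>0$ throughout, so all small $\varepsilon$ are admissible.

### 3.2 Comparison on Every MDP

We first express $N_\alpha$ through a deterministic quantity in which $\alpha$ can be made complex.

Add to every state a stopping action $\dagger$, with $P(\cdot|s,\dagger)=0$ and $g(s,\dagger)=0$. Let $\mathcal X=\mathcal S\times(\mathcal A\cup\{\dagger\})$. View $P$ as an $\mathcal X\times\mathcal S$ matrix, and define the matrix $L$ by $(Lv)(s,a)=v(s)$. For a row vector $d$, put $\rho_d=d(L-\gamma P)$. Let
$$\mathcal D_\varepsilon=\{d\in\mathbb R_+^{\mathcal X}:\ \rho_d\ge0,\ \ \varepsilon\langle\rho_d,\mathbf 1\rangle+\langle d,g\rangle\le1\}.$$

Let $\nu(dy)=dy/(\pi(1+y^2))$ on $\mathbb R$, and let $\mathcal H=L^2(\nu;\mathbb C^{\mathcal S\times\mathcal A})$. For a vector $f$ with entries in $\mathcal H$, write $|f|$ for the vector of their norms. Define $b\in\mathcal H^{\mathcal X}$ as follows: $b(s,a)$ is the constant function equal to $\sigma(s,a)$ times the $(s,a)$-th basis vector, and $b(s,\dagger)=0$. For $w\in\mathbb C$ with $\operatorname{Re}w\le1$ and for $v\in\mathcal H^{\mathcal S}$, set
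$$z_w(y)=\frac{\mathrm iy-w}{\mathrm iy+2-w},\qquad R_w(v)=b+\gamma z_wPv-Lv.$$
Note that $|z_w(y)|\le1$. Finally, define
$$\Gamma_\alpha=\Gamma_\alpha(\varepsilon)=\frac{\bar\sigma}{\varepsilon}+\inf_{v\in\mathcal H^{\mathcal S}}\ \max_{d\in\mathcal D_\varepsilon}\ \langle d,|R_\alpha(v)|\rangle.$$
Informally, $y$ is a frequency and $v(s)$ is a linear filter that predicts the value error at $s$ from the sampling noise. The residual $R_\alpha(v)$ is what the prediction misses, and $d$ accumulates it along nearly optimal policies.

**Lemma 1 (Reduction to $\Gamma_\alpha$).** *Let $\varepsilon$ be admissible and $|T-\alpha n|\le1$.*

*(a) If $(K,T,n)$ is $\varepsilon$-accurate, then $n\ge c\,\Gamma_\alpha^2/\ell$ and $KT\ge\frac13Hn\log(H/\varepsilon)$.*

*(b) If $n\ge C\log(DH)\Gamma_\alpha^2$ and $KT\ge Hn\log(2H/\varepsilon)$, then $(K,T,n)$ is $\varepsilon$-accurate.*

*Consequently,*
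$$\frac c\ell\le\frac{N_\alpha(\varepsilon)}{H\log(H/\varepsilon)\,\Gamma_\alpha^2}\le C\log(DH).\tag{3}$$

The next lemma is the main step.

**Lemma 2 (Interpolation).** *Let $0\le\alpha_0<\alpha_1<1$, $\theta\in[0,1]$ and $\alpha=(1-\theta)\alpha_0+\theta\alpha_1$. Then*
$$\Gamma_\alpha\le\frac{C\ell}{1-\alpha_1}\,\Gamma_{\alpha_0}^{1-\theta}\,\Gamma_{\alpha_1}^{\theta}.$$

**Theorem 1 (Upper Bound on the Price).** *Consider any MDP and any admissible $\varepsilon$. With the notation of Lemma 2,*
$$N_\alpha(\varepsilon)\le\frac{C\ell^3\log(DH)}{(1-\alpha_1)^2}\,N_{\alpha_0}(\varepsilon)^{1-\theta}N_{\alpha_1}(\varepsilon)^\theta.$$
*Moreover, for every $\alpha\in[0,1]$,*
$$N_\alpha(\varepsilon)\le C\ell^5\log(DH)\,H^{2\alpha}\,N_0(\varepsilon).$$

**Remark 1.** For $\alpha=1/\ell$, the factor $H^{2\alpha}$ is a constant. Thus a step-size offset of about $T\log H$ makes target Q-learning as efficient as Q-learning on every MDP, up to logarithms. By Lemma 1(b), it uses $O(H\ell\log(H/\varepsilon))$ target updates, only a factor $\ell$ more than for $\alpha=1$.

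### 3.3 A Hard Instance

Let $m=\lceil H\rceil$. The MDP $\mathcal M_H$ has two actions, $+$ and $-$. Its states are $\top$, $\bot$, the *choice states* $s_i$, and the *line states* $(i,j)$, where $1\le i\le m^2$ and $0\le j<m$. It uses two distributions $\mu_\pm$ on $\{0,\dots,m-1\}$, constructed in Lemma 3.

- At $s_i$, action $\pm$ has reward $1/2$ and leads to $(i,j)$ with $j\sim\mu_\pm$.
- At $(i,j)$ with $j\ge1$, action $+$ has reward $1/2$ and leads to $(i,j-1)$.
- At $(i,0)$, action $+$ has reward $(1+\gamma)/2$. It leads to a uniformly random choice state with probability $\gamma$, and to $\bot$ otherwise.
- At line states, action $-$ has reward $0$ and leads to $\bot$.
- The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$.

**Theorem 2 (Tightness of the Price).** *On $\mathcal M_H$, for every $\alpha\in[0,1]$ and every $0<\varepsilon\le c/(H\ell)$,*
$$\frac{c}{\ell^{5}}\cdot\frac{H^{2+2\alpha}\log(H/\varepsilon)}{\varepsilon^2}\ \le\ N_\alpha(\varepsilon)\ \le\ C\ell\cdot\frac{H^{2+2\alpha}\log(H/\varepsilon)}{\varepsilon^2}.$$
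*In particular, $N_\alpha(\varepsilon)\ge c\,\ell^{-6}H^{2\alpha}N_0(\varepsilon)$.*

**Remark 2.** Here is the intuition. The two actions at $s_i$ read the same noisy value with different delays. When $\alpha=1$, information moves exactly one state per period. The actions then see the noise of different periods, and the maximum turns this difference into bias. When $\alpha<1$, the travel times are spread out, which blurs the difference between the delays. We choose $\mu_\pm$ so that a fraction of about $H^{\alpha-1}$ of the difference survives. The resulting bias accumulates over about $H$ visits.

**Remark 3.** The lower bound is not caused by the worst-case initialization. From $Q_0=0$, the error at $\top$ is $H(1-T/(nH))^K$, which also bounds the effect of changing $Q_0$. Hence accuracy $\varepsilon/2$ from $Q_0=0$ implies $\varepsilon$-accuracy.

For exact inner solutions, the lower bound also holds with varying periods, for the expected error, and for all $\varepsilon\le1$.

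**Theorem 3 (Arbitrary Target Update Schedules).** *Let $H\ge C$ and $\varepsilon\in(0,1]$. On $\mathcal M_H$, run $Q_{k+1}=T_k^{-1}\sum_{t<T_k}\widehat{\mathcal T}_{k,t}Q_k$ from $Q_0=0$, with any deterministic periods $T_0,\dots,T_{K-1}$. If $\mathbb E\|Q_K-Q^\star\|_\infty\le\varepsilon$, then*
$$\sum_{k<K}T_k\ge\frac{c\,H^4}{\ell^8\varepsilon^2}.$$

## 4 Conclusion

A frozen target is free in the worst case, but on an individual MDP it can cost a factor $H^{2\alpha}$, and no more up to logarithms. Solving the inner problem fully can therefore cost $H^2$, while solving a $1/\log H$ fraction of it has no polynomial cost. Our comparison concerns synchronous sampling, admissible accuracies and a constant step-size baseline. The hard MDP has $O(H^3)$ states, and we do not know the price for a bounded number of states.

## Appendix A: Proofs of Main Results

The auxiliary Lemmas 4–7 are in Appendix B.

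### A.1 Proof of Theorem 1

Fix $(T,n)$ and put $\beta=T/n$. For every realization of the samples, the update (1) preserves $[0,H]^D$ and is a $(1-\beta/H)$-contraction in $\|\cdot\|_\infty$. Starting it in the infinite past gives a stationary solution $(Q_k)_{k\in\mathbb Z}$. Likewise, the Gaussian recursion
$$\widetilde Q_{k+1}=(1-\beta)\widetilde Q_k+\beta\,\mathcal T\widetilde Q_k+\sqrt{\beta/n}\;\sigma\odot\xi_k,\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,I_D),$$
has a stationary square-integrable solution that is a function of the past noise. Here $\odot$ is the entrywise product. Denote the stationary errors by
$$\mathcal E=\|Q_k-Q^\star\|_{\rm rms},\qquad \mathcal G=\|\widetilde Q_k-Q^\star\|_{\rm rms}.$$

**Proof of Lemma 1.** Suppose first that $n\ge\bar\sigma^2/(18\varepsilon^2)$. By (2), $n\ge H^2\log(DH/\varepsilon)/(18c_0\varepsilon)$. Since $\log(2Dn)/n$ is decreasing in this range,
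$$H^2\log(2Dn)/n\le18c_0\big(3+\log(1/c_0)\big)\varepsilon.$$
For small $c_0$, this and Lemma 6(b) give
$$|\alpha-\beta|\le1/n\le1/H,\qquad |\mathcal E-\mathcal G|\le(\mathcal E+\varepsilon)/8.\tag{4}$$

(a) Drawing $Q_0$ from the stationary law shows that $\mathcal E\le\varepsilon$. By Lemma 6(a), $n\ge\bar\sigma^2/(18\varepsilon^2)$. Thus (4) holds, and $\mathcal G\le2\varepsilon$. Lemmas 4(c) and 7(a) give
$$\Gamma_\alpha(\varepsilon)\le8\Gamma_\beta(2\varepsilon)\le C\sqrt{n\ell}.$$
With the same samples, the runs from $0$ and from $H\mathbf 1$ differ by exactly $H(1-\beta/H)^K\mathbf 1$. Hence $(1-\beta/H)^K\le2\varepsilon/H$. Therefore $2K\beta/H\ge\log(H/(2\varepsilon))\ge\frac23\log(H/\varepsilon)$.

(b) Since $\Gamma_\alpha\ge\bar\sigma/\varepsilon$, (4) holds. By Lemma 4(c), $\Gamma_\beta(\varepsilon/16)\le64\Gamma_\alpha(\varepsilon)$. Lemma 7(b) then gives $\mathcal G\le\varepsilon/4$, and (4) gives $\mathcal E\le\varepsilon/2$. The run from any $Q_0\in[0,H]^D$ ends within $H(1-\beta/H)^K\le\varepsilon/2$ of the stationary run.

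The lower bound in (3) follows from (a). The upper bound follows from (b) with $T=\max\{1,\lfloor\alpha n\rfloor\}$. ∎

**Proof of Lemma 2.** We use an analytic family of operators, in the manner of Stein (1956). The difficulty is that a good filter $v$ for one value of $w$ need not extend analytically to other values. We therefore transport residuals instead of filters.

*Step 1: fixing $d$.* The function $\langle d,|R_\alpha(v)|\rangle$ is linear in $d$, and it is convex and continuous in $v$. The set $\mathcal D_\varepsilon$ is compact and convex. By the minimax theorem (Sion, 1958), the infimum and the maximum in $\Gamma_\alpha$ can be exchanged. Also, $\bar\sigma/\varepsilon\le\Gamma_{\alpha_0}^{1-\theta}\Gamma_{\alpha_1}^\theta$. So it suffices to fix $d\in\mathcal D_\varepsilon$ and bound $p(b)$, where
$$p(f)=\inf_v\ \langle d,|f-(L-\gamma z_\alpha P)v|\rangle,\qquad f\in\mathcal H^{\mathcal X}.$$
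This is a continuous seminorm. By the Hahn–Banach theorem, there is a complex linear functional $\Lambda$ with $|\Lambda|\le p$ and $\Lambda(b)=p(b)$.

*Step 2: the analytic family.* Let $\pi(a|s)\propto d(s,a)$, chosen arbitrarily at states of zero mass. Let $\Pi$ be the corresponding $\mathcal S\times\mathcal X$ averaging matrix, so that $\Pi L=I$ and $dL\Pi=d$. Put $M=\gamma P\Pi$. This matrix is nonnegative with row sums at most $\gamma$, and
$$dM=d-\rho_d\Pi\le d,\qquad (I-z_wM)L=L-\gamma z_wP.$$
For $\operatorname{Re}w<1$, define
$$\Phi_w=(I-z_\alpha M)(I-z_wM)^{-1}=I+\sum_{k\ge1}(z_w-z_\alpha)z_w^{k-1}M^k.$$
Then $\Phi_\alpha=I$, and
$$\Phi_w(L-\gamma z_wP)=L-\gamma z_\alpha P.\tag{5}$$
The map $w\mapsto z_w$ is holomorphic into $L^\infty$, and the series converges uniformly. Hence $\varphi(w)=\Lambda(\Phi_wb)$ is bounded and holomorphic on $\operatorname{Re}w<1$, with $\varphi(\alpha)=p(b)$.

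*Step 3: a bound on vertical lines.* Let $w=x+\mathrm it$ with $0\le x<1$. Direct computation gives
$$z_w-z_\alpha=\frac{2(\alpha-w)}{(\mathrm iy+2-w)(\mathrm iy+2-\alpha)},\qquad 1-|z_w|^2=\frac{4(1-x)}{|\mathrm iy+2-w|^2}.$$
We have $|\alpha-w|\le1+|t|$ and $|\mathrm iy+2-w|\le(2+|t|)\,|\mathrm iy+2-\alpha|$. It follows that $|z_w-z_\alpha|\le(2+|t|)^2(1-|z_w|)/(1-x)$. Since $(1-u)u^{k-1}\le1/k$ on $[0,1]$,
$$\sup_y\big|(z_w-z_\alpha)z_w^{k-1}\big|\le\frac{(2+|t|)^2}{(1-x)\,k}.\tag{6}$$

Take $v$ from Lemma 4(b) for the parameter $x$, and write $R=R_x(v)$. From $dM\le d$ we get $\langle dM^k,|R|\rangle\le\Gamma_x$. Also, $dM^k$ has mass at most $\gamma^kH/\varepsilon$, and $|R|\le3\varepsilon\Gamma_x$. Thus
$$\langle dM^k,|R|\rangle\le\Gamma_x\min\{1,3H\gamma^k\}.\tag{7}$$

Let $v^t(y)=v(y-t)$ and $R^t(y)=R(y-t)$. Because $b$ is constant and $z_w(y)=z_x(y-t)$,
$$b=R^t+(L-\gamma z_wP)v^t.$$
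The inequality $1+y^2\le2(1+t^2)(1+(y+t)^2)$ shows that $v^t\in\mathcal H^{\mathcal S}$ and $|R^t|\le\sqrt2\,(2+|t|)|R|$. By (5), $\Phi_wb=\Phi_wR^t+(L-\gamma z_\alpha P)v^t$. Using (6) and (7), we obtain
$$|\varphi(w)|\le\langle d,|\Phi_wR^t|\rangle\le\frac{C(2+|t|)^3\,\Gamma_x}{1-x}\Big(1+\sum_{k\ge1}\frac{\min\{1,3H\gamma^k\}}{k}\Big)\le\frac{C(2+|t|)^3\,\ell\,\Gamma_x}{1-x}.$$
For the last inequality, split the sum at $k=H^2$.

*Step 4: conclusion.* On the line $\operatorname{Re}w=\alpha_j$, for $j=0,1$, the function $\varphi(w)/(w+2)^3$ is bounded by $C\ell\,\Gamma_{\alpha_j}/(1-\alpha_1)$. Hadamard's three-lines theorem, applied at $w=\alpha$, gives the claim. ∎

**Proof of Theorem 1.** The first statement follows from Lemma 2 and (3). For the second, take $\alpha_0=0$ and $\alpha_1=1-1/\ell\ge1/2$. If $\alpha\le\alpha_1$, then $\theta=\alpha/\alpha_1\le\alpha+2/\ell$. Lemma 4(c) gives $\Gamma_{\alpha_1}\le2H\Gamma_0$, so
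$$\Gamma_\alpha\le C\ell^2(2H)^\theta\,\Gamma_0\le C\ell^2H^\alpha\,\Gamma_0.$$
If $\alpha>\alpha_1$, then $\Gamma_\alpha\le2H\Gamma_0\le2eH^\alpha\Gamma_0$. In both cases, (3) completes the proof. ∎

### A.2 Proof of Theorem 2

The delays come from a function that is nearly extremal for the three-lines theorem. Polyanskiy et al. (2017) used the three-lines theorem, together with functions of this form, in population recovery.

**Lemma 3 (Delay Distributions).** *Let $f(z)=(1-z)^4\exp\big(-\ell\,\frac{1+z}{1-z}\big)$ for $|z|\le1$, with $f(1)=0$. There are an absolute constant $C_0$ and distributions $\mu_\pm$ on $\{0,\dots,m-1\}$ with the following properties. The mixture $\bar\mu=(\mu_++\mu_-)/2$ has mean at most $1/2$. The polynomial $F(z)=\sum_jF_jz^j$, where $F_j=\mu_+(j)-\mu_-(j)$, satisfies*
$$\Big|F(\gamma z)-\frac{f(z)}{C_0\ell^2}\Big|\le\frac2H\qquad\text{for all }|z|\le1.$$

**Proof.** The exponential has modulus at most $1$ in the disc. So $f$ is continuous on the closed disc, and $|f|\le16$. Moreover,
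$$f''(z)=\big[12(1-z)^2+12\ell(1-z)+4\ell^2\big]\exp\Big(-\ell\,\frac{1+z}{1-z}\Big),$$
so $|f''|\le C\ell^2$. By Parseval's identity, the real Taylor coefficients of $f$ satisfy $\sum_j(j+1)^4f_j^2\le C\ell^4$. Cauchy–Schwarz then gives $\sum_j(j+1)|f_j|\le C_0\ell^2$.

Put $a_j=f_j/(C_0\ell^2)$. Then $\sum_j(j+1)|a_j|\le1$ and $\sum_ja_j=0$. For $1\le j<m$, let $\mu_+(j)$ and $\mu_-(j)$ be the positive and negative parts of $a_j$. Place the remaining mass of each distribution at $0$. The bound on the mean is immediate. Furthermore,
$$F(\gamma z)=\sum_{1\le j<m}a_j(\gamma^jz^j-1),\qquad \frac{f(z)}{C_0\ell^2}=\sum_{j\ge1}a_j(z^j-1).$$
The two sums differ by at most $\sum_{j<m}j|a_j|/H+2\sum_{j\ge m}|a_j|\le2/H$. ∎

**Proof of Theorem 2.** The Bellman equation shows that $V^\star=H/2$ at all choice and line states. The gap is $H/2$ for action $-$ at line states, and zero elsewhere. Only the pairs $((i,0),+)$ have nonzero $\sigma$, and there $\sigma^2=\bar\sigma^2=\gamma^3H/4$. Since $D=O(H^3)$, every $\varepsilon\le c/(H\ell)$ is admissible.

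Write $z=z_\alpha$, $b_i=b((i,0),+)$ and $\Psi_\alpha=\gamma zF(\gamma z)\in L^2(\nu)$. Since $(1+z)/(1-z)=1-\alpha+\mathrm iy$,
$$|f(z)|=|1-z|^4H^{\alpha-1}.$$
For $1\le y\le2$, both $|z|$ and $|1-z|$ are at least $1/\sqrt5$. Lemma 3 therefore gives
$$cH^{\alpha-1}\ell^{-2}-2/H\ \le\ \|\Psi_\alpha\|\ \le\ CH^{\alpha-1}.\tag{8}$$

*Upper bound on $\Gamma_\alpha$.* Take
$$v(i,j)=(\gamma z)^jb_i,\qquad v(s_i)=\gamma z\sum_j\mu_+(j)v(i,j),\qquad v(\top)=v(\bot)=0.$$
Then $|v|\le\bar\sigma$, and the nonzero residuals are as follows.

- At $((i,0),+)$, the residual is $\gamma^2z\,m^{-2}\sum_{i'}v(s_{i'})$. Its norm is at most $\bar\sigma/m$, by orthogonality.
- At $(s_i,-)$, the residual is $-\Psi_\alpha b_i$.
- At $((i,j),-)$ and at stopping pairs, the norm is at most $\bar\sigma$. Any $d\in\mathcal D_\varepsilon$ gives these pairs total mass at most $2/H+1/\varepsilon\le2/\varepsilon$.

The total mass of $d$ is at most $H/\varepsilon$. Hence
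$$\Gamma_\alpha\le(4+H\|\Psi_\alpha\|)\,\bar\sigma/\varepsilon\le CH^\alpha\bar\sigma/\varepsilon.$$

*Lower bound on $\Gamma_\alpha$.* Fix any $v$. Write $R=R_\alpha(v)$ and $R_{i,j}=R((i,j),+)$. The function $u=\gamma z(Pv)((i,0),+)$ does not depend on $i$. Unrolling the residuals along line $i$ gives
$$v(i,j)=(\gamma z)^j(b_i+u)-\sum_{j'\le j}(\gamma z)^{j-j'}R_{i,j'}.$$
Also, $R(s_i,+)-R(s_i,-)=\gamma z\sum_jF_jv(i,j)$ and $|F_j|\le2\bar\mu(j)$. Therefore $\|\Psi_\alpha(b_i+u)\|\le2A_i$, where
$$A_i=\tfrac12\|R(s_i,+)\|+\tfrac12\|R(s_i,-)\|+\sum_j\bar\mu(j)\sum_{j'\le j}\|R_{i,j'}\|.$$
For $i\ne i'$, subtraction eliminates $u$ and gives $\sqrt2\,\bar\sigma\|\Psi_\alpha\|\le2(A_i+A_{i'})$. So the average of the $A_i$ is at least $\bar\sigma\|\Psi_\alpha\|/3$.

Let $\pi$ be the optimal policy that is uniform at choice states and plays $+$ elsewhere. Start it at a uniformly random choice state. Let $q_t$ be $\gamma^t$ times the probability of being at a choice state at time $t$. An excursion from a choice state lasts $j+2$ steps, with $j\sim\bar\mu$, and returns with probability $\gamma$. Hence
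$$\sum_{t\ge0}q_t=\frac1{1-\mathbb E_{j\sim\bar\mu}\gamma^{j+3}}\ge\frac H4.\tag{9}$$
The number $A_i$ is the expected undiscounted sum of $|R|$ over an excursion from $s_i$. Within an excursion, the discount is at least $\gamma^m\ge1/4$. Let $d$ be the occupancy measure of $\pi$ divided by $\varepsilon$, which lies in $\mathcal D_\varepsilon$ by Lemma 4(a). Then $\langle d,|R|\rangle\ge H\bar\sigma\|\Psi_\alpha\|/(48\varepsilon)$. By (8),
$$\Gamma_\alpha\ge\frac{\bar\sigma}\varepsilon\Big(1+\frac{H\|\Psi_\alpha\|}{48}\Big)\ge\frac{cH^\alpha\bar\sigma}{\ell^2\varepsilon}.$$
Substituting the two bounds on $\Gamma_\alpha$ into (3) proves the theorem. ∎

### A.3 Proof of Theorem 3

**Proof.** The error at $\top$ is $H\gamma^K$, so $H\gamma^K\le\varepsilon$. For large $H$, this forces $K\ge5m$.

Let $V_k=\max_aQ_k(\cdot,a)$. At line states, action $-$ has estimate zero and action $+$ has a nonnegative estimate, so $V_k=Q_k(\cdot,+)$ there. Put
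$$B_k=\tfrac12\mathbb E|Q_k(s_i,+)-Q_k(s_i,-)|,$$
which does not depend on $i$. Then $\mathbb EV_k(s_i)$ equals $B_k$ plus the average of the two expected action values. Unrolling along the policy $\pi$ of Section A.2 gives
$$\mathbb EV_k(s_i)-\frac H2\ \ge\ \sum_{t<k}q_tB_{k-t}-\frac{\gamma^kH}2.$$
Consequently,
$$\mathbb EV_k(s_i)\ge H/4\quad\text{for }k\ge m,\qquad \sum_{t<3m}q_tB_{K-t}\le2\varepsilon.\tag{10}$$

We now bound $B_k$ from below. Let $\omega_k(i)=(Q_{k+1}-\mathcal TQ_k)((i,0),+)$. For $k>m$, subtract $Q_k(s_2,+)-Q_k(s_2,-)$ from $Q_k(s_1,+)-Q_k(s_1,-)$. Given $Q_0,\dots,Q_{k-1}$, the conditional mean of this difference is
$$S=\sum_jF_j\gamma^{j+1}\big(\omega_{k-2-j}(1)-\omega_{k-2-j}(2)\big).$$
Hence $\mathbb E|S|\le4B_k$. The summands are martingale differences. Each is therefore a difference of two conditional expectations of $S$, and has $L^1$ norm at most $2\mathbb E|S|$. The two noises within a summand are conditionally independent and centered. By Jensen's inequality, for every $j$,
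$$B_k\ge\tfrac1{32}|F_j|\;\mathbb E|\omega_{k-2-j}(1)|.\tag{11}$$
Under $\nu$, the variable $z_1$ is uniform on the unit circle. So $\|\Psi_1\|^2\le\sum_jF_j^2\le2\max_j|F_j|$. By (8), for large $H$ we may fix $j$ with $|F_j|\ge c\ell^{-4}$.

Next, let $X\sim\mathrm{Bin}(T_k,1/H)$ count the transitions from $((1,0),+)$ to $\bot$ in period $k$. Let $\overline V_k$ be the average of $V_k$ over the choice states. Then
$$\mathbb E[\omega_k(1)\mid Q_k,X]=\gamma\overline V_k\,(1/H-X/T_k).$$
With $\tau=\operatorname{Var}X$, the fourth central moment of $X$ is at most $\tau+3\tau^2$. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\frac12\min\{\tau,\sqrt\tau\}$. Since $X$ is independent of $Q_k$, (10) yields
$$\mathbb E|\omega_k(1)|\ge c\min\{1,\sqrt{H/T_k}\}\qquad\text{for }k\ge m.$$
Combining this with (10) and (11),
$$\sum_{t<3m}q_t\min\Big\{1,\sqrt{H/T_{K-t-2-j}}\Big\}\le C\ell^4\varepsilon.$$

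By (9) and $q_t\le\gamma^t$, we have $\sum_{t<3m}q_t\ge H/5$. Let $N=\sum_kT_k$. At most $H/10$ periods are longer than $10N/H$, and $q_t\le1$. Therefore
$$\frac H{10}\min\Big\{1,\frac H{\sqrt{10N}}\Big\}\le C\ell^4\varepsilon.$$
For large $H$, the minimum cannot equal $1$, and the claim follows. ∎

## Appendix B: Technical Lemmas

**Lemma 4 (Basic Properties).** *Let $\alpha,\beta\in[0,1]$ and $\varepsilon>0$.*

*(a) The set $\mathcal D_\varepsilon$ is compact and convex. Its elements have total mass at most $H/\varepsilon$, and mass at most $1/\varepsilon$ on stopping pairs. If $d(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ is the occupancy measure of a stationary policy, possibly using $\dagger$, then $d/(\varepsilon+\langle d,g\rangle)\in\mathcal D_\varepsilon$.*

*(b) There is $v$ with $\max_{d\in\mathcal D_\varepsilon}\langle d,|R_\alpha(v)|\rangle\le\Gamma_\alpha$. It satisfies $|v|\le\varepsilon\Gamma_\alpha$ and $|R_\alpha(v)|\le3\varepsilon\Gamma_\alpha$ entrywise.*

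*(c) We have $\Gamma_\alpha(\varepsilon/u)\le u\Gamma_\alpha(\varepsilon)$ for $u\ge1$, and $\Gamma_\alpha\le2H\Gamma_\beta$. If $|\alpha-\beta|\le1/H$, then $\Gamma_\alpha\le4\Gamma_\beta$.*

**Proof.** (a) We have
$$\langle\rho_d,\mathbf 1\rangle=d(\mathcal S\times\mathcal A)/H+d(\mathcal S\times\{\dagger\})\le1/\varepsilon.$$
For an occupancy measure, $\rho_d$ is the initial distribution.

(b) Such a $v$ exists because $\bar\sigma>0$. The point mass $1/\varepsilon$ at $(s,\dagger)$ belongs to $\mathcal D_\varepsilon$, and the residual there is $-v(s)$. This bounds $|v|$. Then $|R_\alpha(v)|\le\bar\sigma+2\varepsilon\Gamma_\alpha\le3\varepsilon\Gamma_\alpha$.

(c) The first claim follows from $\mathcal D_{\varepsilon/u}\subseteq u\mathcal D_\varepsilon$. For the second, the choice $v=0$ gives $\Gamma_\alpha\le(H+1)\bar\sigma/\varepsilon$. For the third, use the $v$ of (b) for $\beta$, together with $|z_\alpha-z_\beta|\le2|\alpha-\beta|$. This gives $\Gamma_\alpha\le\bar\sigma/\varepsilon+\Gamma_\beta+2|\alpha-\beta|H\Gamma_\beta$. ∎

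**Lemma 5 (Two Known Inequalities).**

*(a) Square-integrable martingale differences $X_j\in\mathbb R^D$ satisfy*
$$\Big\|\sum_jX_j\Big\|_{\rm rms}^2\le C\log(2D)\sum_j\|X_j\|_{\rm rms}^2.$$

*(b) Independent centered variables $X_1,\dots,X_N\in[-H,H]$ can be coupled with independent centered Gaussians $X_j'$ of the same variances so that*
$$\mathbb E\exp\Big(\frac cH\max_{k\le N}\Big|\sum_{j\le k}(X_j-X'_j)\Big|\Big)\le1+\sqrt N.$$

Part (a) is the 2-smoothness of the $p$-norm with $p=2+\log D$; see Pinelis (1994). Part (b) is Sakhanenko's theorem, as stated in Zaitsev (2002, Theorem 1), with $\tau=2H$.

In the remaining lemmas, $\beta$, $\mathcal E$ and $\mathcal G$ are as in Section A.1. Define
$$(Zf)_k=\beta\sum_{j\ge0}(1-\beta)^jf_{k-1-j},\qquad U_k=\sqrt\beta\sum_{j\ge0}(1-\beta)^j\xi_{k-1-j},\qquad G=n^{-1/2}\sigma\odot U.$$
Thus $Z$ is a weighted average over the past, each coordinate of $U_k$ has variance $1/(2-\beta)$, and
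$$\widetilde Q=Z\mathcal T\widetilde Q+G.\tag{12}$$

The next lemma passes first to additive noise and then to Gaussian noise. Zhang and Xie (2026) use the same two reductions. We need a version with explicit dependence on $H$ and $D$, uniformly in $T$.

**Lemma 6 (Gaussian Approximation).**

*(a) $\bar\sigma\le3\sqrt{2n}\,\mathcal E$.*

*(b) $|\mathcal E-\mathcal G|\le CH\sqrt{\log(2D)/n}\;\mathcal E+CH^2\log(2Dn)/n$.*

**Proof.** Unrolling (1) gives $Q=Z\mathcal TQ+W+W'$, where
$$W_k=\sum_{j\ge0}\frac{(1-\beta)^j}n\sum_{t<T}\big(\widehat{\mathcal T}_{k-1-j,t}Q^\star-Q^\star\big).$$
The term $W'_k$ is the sum, with the same weights, of the martingale differences
$$\big(\widehat{\mathcal T}_{k',t}Q_{k'}-\mathcal TQ_{k'}\big)-\big(\widehat{\mathcal T}_{k',t}Q^\star-Q^\star\big),\qquad k'=k-1-j.$$
Each of these has rms norm at most $2\mathcal E$, and each of its coordinates has variance at most $\mathcal E^2$. The squared weights sum to $1/(n(2-\beta))$.

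(a) Consider a pair attaining $\bar\sigma$. There, $W_k$ has $L^2$ norm at least $\bar\sigma/\sqrt{2n}$. On the other hand,
$$W=(Q-Q^\star)-Z(\mathcal TQ-Q^\star)-W',$$
and each of the three terms has $L^2$ norm at most $\mathcal E$ at that pair.

(b) By Lemma 5(a), $\|W_k'\|_{\rm rms}\le C\sqrt{\log(2D)/n}\,\mathcal E$.

Group the periods into consecutive blocks of $\lceil1/\beta\rceil$ periods. A block contains at most $2n$ samples per pair. Apply Lemma 5(b) to the variables $(\widehat{\mathcal T}_{k,t}Q^\star-Q^\star)(s,a)$, independently for each block and each pair. Define $\xi_k$ so that the Gaussians of period $k$ sum to $\sqrt T\,\sigma\odot\xi_k$, using fresh Gaussians where $\sigma=0$.

By a union bound, the largest partial-sum discrepancy in a block, over all pairs, has $L^2$ norm at most $CH\log(2Dn)$. The weights in $W_k$ are monotone in time. They are at most $1/n$ in the current block and at most $e^{1-j}/n$ in the $j$-th preceding block. Summation by parts within each block gives
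$$\sup_k\|W_k-G_k\|_{\rm rms}\le CH\log(2Dn)/n.$$
Finally, subtract (12) from the equation for $Q$. Since $Z$ is an average and $\mathcal T$ is a $\gamma$-contraction,
$$\sup_k\|Q_k-\widetilde Q_k\|_{\rm rms}\le H\sup_k\big(\|W'_k\|_{\rm rms}+\|W_k-G_k\|_{\rm rms}\big).$$
The claim follows from the triangle inequality. ∎

**Lemma 7 (Error of the Gaussian Recursion).** *Let $\varepsilon>0$.*

*(a) If $\mathcal G\le\varepsilon$, then $\Gamma_\beta(\varepsilon)\le C\sqrt{n\ell}$.*

*(b) If $n\ge C\log(DH)\,\Gamma_\beta(\varepsilon)^2$, then $\mathcal G\le4\varepsilon$.*

**Proof.** At frequency $\vartheta\in(0,2\pi)$, the filter $Z$ has multiplier $\beta/(e^{\mathrm i\vartheta}-1+\beta)$. Each coordinate of $U$ has spectral measure $\beta|e^{\mathrm i\vartheta}-1+\beta|^{-2}d\vartheta/(2\pi)$. Under the substitution $y=-\beta\cot(\vartheta/2)$, the multiplier becomes $z_\beta(y)$, and the spectral measure becomes
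$$\frac{dy}{\pi((2-\beta)^2+y^2)}.$$
This measure lies between $\nu/4$ and $\nu$. The spectral representation therefore gives linear bijections $J_k$ from $\mathcal H$ onto the closed complex span of the coordinates of $U$. The process $(J_k\phi)_k$ consists of the time shifts of $J_0\phi$, and
$$\tfrac12\|\phi\|\le\|J_k\phi\|_{L^2}\le\|\phi\|,\qquad ZJ\phi=J(z_\beta\phi),\qquad G=n^{-1/2}Jb.\tag{13}$$

Write $X=\widetilde Q-Q^\star$ and $Y(s)=\max_a\widetilde Q(s,a)-V^\star(s)$. By (12),
$$X=\gamma ZPY+G,\qquad Y(s)=\max_{a\in\mathcal A}\{X(s,a)-g(s,a)\}.\tag{14}$$
We also use the following bound for a standard Gaussian $\chi$:
$$\|(|\chi|-\kappa)_+\|_{L^2}\le e^{-\kappa^2/4}\qquad(\kappa\ge0).\tag{15}$$

(a) Since $\|Y\|_\infty\le\|X\|_\infty$, (14) gives $\bar\sigma/\sqrt{2n}\le2\varepsilon$. This bounds the first term of $\Gamma_\beta$.

Let $\mathsf p$ be the orthogonal projection onto the closed span of $U$. It commutes with time shifts. Hence $\mathsf pY_k=n^{-1/2}J_kv$ for some $v\in\mathcal H^{\mathcal S}$, with $|v|\le2\sqrt n\,\varepsilon$. Let $R=R_\beta(v)$, and put
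$$h=\mathbb EY_0+2\varepsilon\mathbf 1\in[\varepsilon,3\varepsilon]^{\mathcal S},\qquad u=g+Lh-\gamma Ph.$$
For $d\in\mathcal D_\varepsilon$, we have $\langle d,u\rangle=\langle d,g\rangle+\langle\rho_d,h\rangle\le3$. So it suffices to prove that $|R|\le C\sqrt{n\ell}\,u$. At stopping pairs this holds because $|R|=|v|$ and $u=h\ge\varepsilon$.

Fix an ordinary pair $(s,a)$, and let $B=g(s,a)+Y_0(s)-X_0(s,a)\ge0$. By (13) and (14),
$$\mathsf pB=-n^{-1/2}J_0R(s,a),\qquad u(s,a)=\mathbb EB+2\varepsilon/H.$$
Moreover,
$$\|B\|_{L^2}\le g(s,a)+2\varepsilon\le\mathbb EB+4\varepsilon\le2Hu(s,a).$$
We now argue as in the level-one inequality (see O'Donnell, 2014). If $\mathsf pB\neq0$, then $\chi=\mathsf pB/\|\mathsf pB\|_{L^2}$ is a standard Gaussian. Using $B\ge0$ and (15) with $\kappa=2\sqrt\ell$,
$$\|\mathsf pB\|_{L^2}=\mathbb E[B\chi]\le\kappa\,\mathbb EB+\|B\|_{L^2}/H\le(\kappa+2)\,u(s,a).$$
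By (13), $\|R(s,a)\|\le2\sqrt n\,(\kappa+2)\,u(s,a)$, as required.

(b) Write $\Gamma=\Gamma_\beta(\varepsilon)$ and $\kappa=\sqrt n/\Gamma$, so that $\kappa^2\ge C\log(DH)$. Take $v$ from Lemma 4(b), and let $R=R_\beta(v)$.

Let $h$ be the optimal value function of the MDP with the stopping action and with reward $|R|/\Gamma-g$. Stopping shows that $h\ge0$. By Lemma 4(a), every occupancy measure $d$ satisfies $\langle d,|R|\rangle\le\Gamma(\varepsilon+\langle d,g\rangle)$. Hence $h\le\varepsilon$.

Define the real Gaussian processes $\hat v=n^{-1/2}\operatorname{Re}Jv$ and $\hat R=n^{-1/2}\operatorname{Re}JR$, and put $\Delta=Y-\hat v$. By (13) and (14),
$$\Delta(s)=\max_{a\in\mathcal A}\big\{\gamma(ZP\Delta)(s,a)+\hat R(s,a)-g(s,a)\big\}.$$
Bounding the maximum from below by an action with zero gap, we also get
$$|\Delta(s)|\le\max_{a\in\mathcal A}\big\{\gamma(ZP|\Delta|)(s,a)+|\hat R(s,a)|-g(s,a)\big\}.$$
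Put
$$\zeta_k=\max_s\big(|\Delta_k(s)|-h(s)\big)_+,\qquad \psi_k=\max_{s,a}\big(|\hat R_k(s,a)|-\|R(s,a)\|/\Gamma\big)_+.$$
The Bellman inequality $Lh\ge|R|/\Gamma-g+\gamma Ph$ gives $\zeta\le\gamma Z\zeta+\psi$. By stationarity, $\|\zeta_0\|_{L^2}\le H\|\psi_0\|_{L^2}$.

The standard deviation of $\hat R_k(s,a)$ is at most $\|R(s,a)\|/(\kappa\Gamma)\le3\varepsilon/\kappa$. So (15) gives
$$\|\zeta_0\|_{L^2}\le H\sqrt D\,(3\varepsilon/\kappa)\,e^{-\kappa^2/4}\le\varepsilon.$$
All coordinates of $\hat v$ and $G$ are centered Gaussians with standard deviation at most $\varepsilon/\kappa$. The rms norms of $\hat v_0$ and $G_0$ are therefore at most $C\sqrt{\log(2D)}\,\varepsilon/\kappa\le\varepsilon$. Hence $\|Y_0\|_{\rm rms}\le3\varepsilon$, and (14) gives $\mathcal G\le4\varepsilon$. ∎
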